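# Exact Convergence Exponents of Adafactor: Decay Rates, Heavy Tails and the Price of Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adafactor saves memory by keeping only the row and column sums of a second-moment matrix. For decay rates $1-k^{-c}$ and sub-Gaussian noise, Hong and Lin proved that it reaches squared gradient norm $\tilde O(T^{-c/2})$, which gives $\tilde O(T^{-1/2})$ only at $c=1$. We improve the exponent from $c/2$ to $\min\{1/2,2c\}$, allowing also $(L_0,L_1)$-smoothness and affine noise. We then determine the exact exponent of unclipped Adafactor with polynomial step-sizes, for every $c\in(0,1]$ and every noise moment $p>1$. The default $c=0.8$ attains $\tilde O(T^{-1/2})$ under finite variance alone. Under infinite variance, factorization makes the method polynomially slower than its unfactored counterpart. For $p\le4/3$ no polynomial rate survives, even with update clipping at arbitrary thresholds $d_k\ge1$.

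## 1 Introduction

We seek approximately stationary points of a non-convex function $f:\mathbb R^{n\times m}\to\mathbb R$ from stochastic gradients. Adafactor [12] is a standard method for this problem when memory is scarce, since its state consists of $m+n$ numbers.

Hong and Lin [5, Theorems 6.1 and 7.1] gave its first non-convex analysis. Under smoothness and sub-Gaussian noise, they bound $\min_{k\le T}\|\nabla f(X_k)\|_F^2$ by $\tilde O(T^{-c/2})$ when $\beta_{2,k}=1-k^{-c}$. At the default $c=0.8$ this is $\tilde O(T^{-0.4})$. They leave heavy tails, affine noise and generalized smoothness open. They also suggest that factorization may be harmless, and that update clipping may be crucial under heavy tails.

Suppose the noise has a bounded $p$-th moment, with $p=\infty$ standing for sub-Gaussian noise. Define

$$h=c\Big(\frac1p-\frac12\Big)_+,\qquad r=c\Big(1-\frac1p\Big),\qquad \gamma=\min\{\gamma_1,\gamma_2\},$$

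where $\gamma_1,\gamma_2$ are as follows.

| Noise | $\gamma_1$ | $\gamma_2$ | Exponent in [5] |
|---|---|---|---|
| sub-Gaussian | $1/2$ | $2c$ | $c/2$ |
| $3\le p<\infty$ | $1/2$ | $2c$ | not covered |
| $2\le p\le3$ | $1/2$ | $c(p-1)$ | not covered |
| $4/3<p<2$ | $1-1/p-h$ | $c(3-4/p)=2(r-h)$ | not covered |

Our results are the following.

- Adafactor converges at the rate $\tilde O(T^{-\gamma})$, under $(L_0,L_1)$-smoothness and affine noise. In the setting of [5], this is a polynomial improvement for every $c\in(0,1)$.
- No polynomial step-size gives unclipped Adafactor a larger exponent, even on $2\times2$ matrices.
- The barrier $\gamma_2$, and the failure for $p\le4/3$, persist under update clipping.
- For $6/5<p<2$, the same algorithm without factorization has a strictly larger exponent.

Sections 2–4 give background. Sections 5 and 6 state the upper bounds, Section 7 the lower bounds, and Section 8 the proof ideas. The appendices contain the proofs.

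## 2 Additional related work

**Dependence on the decay rate.** The exponent $c/2$ appears for Adam in [18]. Skewed noise is known to bias second-moment normalization [11]. Dereich and Jentzen [3] bound the resulting error for RMSProp by $O((1-\beta_2)^2)$, assuming bounded non-degenerate stochastic gradients and a Polyak–Łojasiewicz inequality. The exponent $2c$ reflects the same effect.

**Heavy-tailed noise.** The minimax exponent is $1/2$ under finite variance [1] and $2(p-1)/(3p-2)$ for $p<2$ [17]. Liu [10] proved the rate $\tilde O(T^{-(3p-4)/(4p)})$ for the unsquared gradient norm of AdaGrad, which agrees with our exponent at $c=1$. Jin et al. [6] found the sharp exponent $\min\{1-1/p,\,5/2-3/p\}$ for Adam with $\beta_2=1-1/T$ and $6/5<p\le2$. Their lower bounds use uphill drift and staircases, as ours do for $p<2$. Our constructions additionally exploit an effect of factorization: noise in one entry enlarges the step in another.

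**Notations.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\odot$ for the entrywise product. Quotients and roots of matrices are entrywise, and $\mathrm{RMS}(U)=\|U\|/\sqrt{mn}$. The symbol $\mathbb E_k$ is expectation given the history before the $k$-th gradient is drawn.

## 3 Problem setup

At step $k$ the oracle returns $G_k$. As in [6], its law may depend on $k$ and on the history. Put $\bar G_k=\nabla f(X_k)$ and $\sigma^{(k)}=\sigma_0+\sigma_1\|\bar G_k\|$.

**Assumptions.** Let $L_0,\sigma_0,\Delta>0$ and $L_1,\sigma_1\ge0$.

- **(A1)** $\|\nabla f(Y)-\nabla f(X)\|\le(L_0+L_1\|\nabla f(X)\|)\|Y-X\|$ whenever $L_1\|Y-X\|\le1$.
- **(A2)** $f(X_1)-f^*\le\Delta$, where $f^*=\inf f$.
- **(A3)** $\mathbb E_kG_k=\bar G_k$.
- **(A4)** If $p<\infty$, then $\mathbb E_k\|G_k-\bar G_k\|^p\le(\sigma^{(k)})^p$. If $p=\infty$, then $\mathbb E_k\exp(\|G_k-\bar G_k\|^2/(\sigma^{(k)})^2)\le e$.

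Assumption (A1) is a standard form of the condition introduced in [16]. The setting of [5] is contained in the case $p=\infty$, $L_1=\sigma_1=0$.

## 4 A review of Adafactor

Fix $\epsilon>0$, called $\epsilon_1$ in [5]. Write $\beta_k=\beta_{2,k}=1-\theta_k$. Throughout, $c\in(0,1]$, $\theta_k=k^{-c}$ for $k\ge2$, and $\theta_1\in[1/2,1]$.

**Algorithm 1.** Start from $R_0=0$, $C_0=0$. For $k=1,\dots,T$, set

$$\begin{aligned}
R_k&=\beta_kR_{k-1}+\theta_k(G_k\odot G_k+\epsilon\mathbf 1_n\mathbf 1_m^\top)\mathbf 1_m,\\
C_k&=\beta_kC_{k-1}+\theta_k\mathbf 1_n^\top(G_k\odot G_k+\epsilon\mathbf 1_n\mathbf 1_m^\top),\\
S_k&=\mathbf 1_n^\top R_k,\qquad U_k=G_k\big/\sqrt{R_kC_k/S_k},\\
\chi_k&=1/\max\{1,\mathrm{RMS}(U_k)/d_k\},\qquad X_{k+1}=X_k-\chi_k\rho_kU_k.
\end{aligned}$$

**Update clipping.** The thresholds $d_k\in(0,\infty]$ are deterministic unless stated otherwise. Taking $d_k=\infty$ removes clipping.

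**Matrix factorization.** If $X$ is reshaped into a single column, then $C_k=S_k$ and every entry has its own second moment. We call this the *unfactored method*. It is a form of RMSProp.

The bounds below use the constants

$$H=2\sqrt{L_0\Delta}+4L_1\Delta,\qquad M=\sigma_0+(1+\sigma_1)H,\qquad \mu=\tfrac12\epsilon\min\{m,n\}.$$

## 5 Stochastic Adafactor under sub-Gaussian noise

**Theorem 5.1.** *Assume (A1)–(A4) with $p=\infty$, so that $\gamma=\min\{1/2,2c\}$. For $T\ge1$ and $\delta\in(0,1)$, put*

$$\ell=\log(2eT/\delta),\qquad \kappa=1+M^2\ell/\mu,\qquad K_d=\#\{k\le T:d_k<\kappa\}.$$

*Let $\rho_k=\rho_0k^{\gamma-1}$, where*

$$0<\rho_0\le\frac{\Delta\sqrt\epsilon}{20\,\ell\sqrt{\kappa+K_d}\,(HM+M^6/\mu^2)}.\tag{1}$$

*Then, with probability at least $1-\delta$,*

$$\frac1T\sum_{k=1}^T\|\nabla f(X_k)\|^2\le\frac{4\Delta\kappa\sqrt\epsilon}{\rho_0T^{\gamma}}.$$

**Convergence rate.** Without clipping, equality in (1) gives $O(T^{-\gamma}\log^{5/2}T)$, compared with $O(T^{-c/2}\log^4T)$ in [5]. Every $c\ge1/4$ attains $\tilde O(T^{-1/2})$ with $\rho_k\propto k^{-1/2}$.

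**Dimension dependency.** With equality in (1), the bound depends on $m,n,\epsilon$ only through $\mu$. For the choice $\epsilon=c_0/\sqrt{mn}$ of [5], it therefore depends only on the aspect ratio of the matrix. The bound in [5] grows as $(mn)^{3/4}$.

**Impact of update clipping.** If $d_k\ge k^b$ for some $b>0$, as in [5, Theorem 7.1], then $K_d\le\kappa^{1/b}$. Only logarithmic factors change.

## 6 Stochastic Adafactor under heavy-tailed noise

**Theorem 6.1.** *Assume (A1)–(A4) with $4/3<p<\infty$. There is a constant $C$ such that the following holds for all $T\ge1$ and $\delta\in(0,1)$. If*

$$\rho_k=\rho_0k^{\gamma+h-1},\qquad 0<\rho_0\le\frac{\delta\sqrt\epsilon}{C\log^2(eT)},\qquad \frac{\Delta}{H\rho_k\sqrt{mn}}\le d_k\le\infty,$$

*then, with probability at least $1-\delta$,*

$$\frac1T\sum_{k=1}^T\|\nabla f(X_k)\|^2\le\frac{C\sqrt\epsilon}{\delta\rho_0T^\gamma}.$$

*The constant depends only on $p,\Delta,H,M,\mu$ and, when $p<2$, on $m,n$.*

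**Hyper-parameter setups.** Under finite variance, every $c\ge1/2$ gives $\tilde O(T^{-1/2})$. For $4/3<p<2$, the exponent is maximized at $c=2(p-1)/(5p-6)<1$.

The next result serves as a comparison.

**Proposition 6.2.** *For the unfactored method and $6/5<p<2$, Theorem 6.1 holds with $\gamma$ replaced throughout by $\gamma^\circ=\min\{1/2,2r\}-h>0$.*

At $c=1$ this is the exponent found for Adam in [6].

## 7 Lower bounds for Adafactor

A step-size is *polynomial* if $\rho_k=\rho_0k^{-a}$, where $a\in[0,1]$ is fixed and $\rho_0\in(0,\log T]$ may depend on $T$. This includes constant steps tuned to the horizon.

**Theorem 7.1.** *Fix $c\in(0,1]$, $\epsilon>0$ and $p\in(4/3,\infty]$. Consider any of the following cases.*

- *(a) $p\ge2$ and $\gamma'=\gamma_2$. Both $\rho_k$ and $d_k$ are arbitrary positive functions of the history before step $k$.*
- *(b) $p<2$ and $\gamma'=\gamma_2$. The step-size is polynomial and the thresholds $d_k\ge1$ are arbitrary.*
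- *(c) $\gamma'=\gamma$. The step-size is polynomial and $d_k=\infty$.*

*There is a constant $C$ such that, for every large $T$, some problem on $\mathbb R^{2\times2}$ satisfies (A1)–(A4) with $L_1=\sigma_1=0$ and $\Delta,L_0,\sigma_0\le5$, and*

$$\mathbb P\Big(\min_{k\le T}\|\nabla f(X_k)\|^2\ge\frac{T^{-\gamma'}}{\log^CT}\Big)=1-o(1).$$

**Sharpness.** By (c), the exponents in Theorems 5.1 and 6.1 are exact. By (a), the conditions $c\ge1/4$ (sub-Gaussian noise) and $c\ge1/2$ (finite variance) are necessary for $\tilde O(T^{-1/2})$, however steps and thresholds are chosen from the past.

**Failure for $p\le4/3$.** A bound on a higher moment implies one on a lower moment, and $\gamma_2\to0$ as $p\downarrow4/3$. Hence (b) excludes every polynomial rate for $1<p\le4/3$, with or without clipping.

**The price of factorization.** For $4/3<p<2$ we have $\gamma^\circ\ge\gamma+h>\gamma$. For $6/5<p\le4/3$, the unfactored method has a polynomial rate and the factored method has none.

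## 8 Summary of proof challenges and techniques

**Challenge I. The denominator contains the current sample.** The analysis in [5] charges this dependence at order $\sqrt{\theta_k}$ per step.

**Solution.** We use a proxy step-size [15], formed by deleting the current sample as in [14]. The update is then a predictable preconditioner applied to a contraction of $G_k$ (Lemma A.2). Taking conditional expectations before Young's inequality squares the bias, which gives $\theta_k^2$ under light tails.

**Challenge II. Factorization amplifies outliers.** A large entry increases $S_k$ and enlarges steps in other rows and columns for a long time.

**Solution.** A potential built from reciprocal row and column sums bounds the sum of squared updates by a constant times that of SGD, on every sample path (Lemma A.3). An induction in the manner of [5, 7] then keeps the iterates in a sublevel set.

**Challenge III. Large steps might hit a stationary point by chance.**

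**Solution.** On circulant $2\times2$ matrices Adafactor is isotropic. We combine skewed noise [11] with noise orthogonal to the gradient [4], so that $\|X_k\|^{-2}$ is a supermartingale for every step rule. For $p<2$, we use one amplified coordinate that climbs while a slowed coordinate descends.

## 9 Conclusion

The exponent of unclipped Adafactor with polynomial step-sizes is $\gamma$. The default decay rate loses nothing in the exponent under finite variance, whereas factorization has a polynomial cost for $6/5<p<2$.

**Limitations.** The exponents treat $\epsilon$ as fixed, the constants depend polynomially on $1/\mu$, and $\rho_0$ depends on problem parameters. Theorem 6.1 is polynomial in $1/\delta$. The lower bounds for $p<2$ use time-dependent oracles, while those for $p\ge2$ lie in the oracle model of [5]. Whether clipping can improve the branch $\gamma_1$ for $p<2$ remains open.

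## A Common estimates

### A.1 Preliminary

Let $w_{ks}=\theta_s\prod_{l=s+1}^k\beta_l$ and $\Gamma_k=\sum_{s\le k}w_{ks}=1-\prod_{l\le k}\beta_l\in[1/2,1]$. Then

$$w_{ks}\le\theta_k,\qquad \sum_{s\le k}w_{ks}^q\le k^{c(1-q)}/q\quad(0<q\le1).\tag{2}$$

The first bound holds because $w_{ks}/w_{k,s+1}=\theta_s((s+1)^c-1)\le1$. The second follows by induction on $k$, using $\beta_k^q\le1-q\theta_k$.

Define the predictable quantities

$$\tilde R_{k,i}=\beta_kR_{k-1,i}+\theta_km\epsilon,\qquad \tilde C_{k,j}=\beta_kC_{k-1,j}+\theta_kn\epsilon,\qquad \tilde S_k=\sum_i\tilde R_{k,i}=\sum_j\tilde C_{k,j},$$

$$(P_k)_{ij}=\sqrt{\frac{\epsilon\tilde S_k}{\tilde R_{k,i}\tilde C_{k,j}}},\qquad \kappa_k=1+\frac1\mu\sum_{s<k}w_{ks}\|G_s\|^2.$$

Put $\alpha_k=\rho_k/\sqrt\epsilon$ for $k\ge0$. Suppressing $k$, let $x_i=R_i/\tilde R_i-1$, $y_j=C_j/\tilde C_j-1$ and $z=S/\tilde S-1$. Let $t_k$ be the largest of all the $x_i$ and $y_j$. With $G_k=(g_{ij})$,

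$$\rho_kU_k=\alpha_kP_k\odot\hat G_k,\qquad (\hat G_k)_{ij}=g_{ij}\sqrt{\frac{1+z}{(1+x_i)(1+y_j)}}.\tag{3}$$

### A.2 Technical lemmas

**Lemma A.1.** *Every entry of $P_k$ satisfies*

$$\max\big\{\kappa_k^{-1},(\min\{m,n\}\kappa_k)^{-1/2}\big\}\le(P_k)_{ij}\le\sqrt{2\kappa_k}.$$

*Proof.* The ratios $\tilde R_i/(\Gamma_km\epsilon)$, $\tilde C_j/(\Gamma_kn\epsilon)$ and $\tilde S/(\Gamma_kmn\epsilon)$ lie in $[1,\kappa_k]$. This gives the upper bound and the first lower bound. For the second, use also $\tilde S\ge\max\{\tilde R_i,\tilde C_j\}$. ∎

**Lemma A.2.** *We have $\|\hat G_k\|\le\|G_k\|$ and $\|\hat G_k-G_k\|\le\min\{2,t_k\}\|G_k\|$. Moreover, $t_k\le\theta_k\|G_k\|^2/\mu$.*

*Proof.* Note that $\theta_k\sum_jg_{ij}^2=\tilde R_ix_i$ and $z=\sum_i(\tilde R_i/\tilde S)x_i$. By concavity of $x/(1+x)$,

$$\theta_k\|\hat G_k\|^2\le(1+z)\sum_i\tilde R_i\frac{x_i}{1+x_i}\le\tilde Sz=\theta_k\|G_k\|^2.$$

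Since $z\le t_k$, the square root in (3) lies in $[(1+t_k)^{-1},\sqrt{1+t_k}]$, hence within $t_k$ of $1$. Together with the first claim, this proves the second. The last follows from $\tilde R_i,\tilde C_j\ge\mu$. ∎

**Lemma A.3.** *If $\rho_k^2/\theta_k$ is non-increasing, then for every gradient sequence and every $t$,*

$$\sum_{k\le t}\rho_k^2\|U_k\|^2\le4\sum_{k\le t}\alpha_k^2\|G_k\|^2.$$

*Proof.* Define

$$N_k=\sum_{i,j}\frac{g_{ij}^2}{R_{k,i}C_{k,j}},\qquad \Phi_k=\frac m{2n}\sum_i\frac1{\tilde R_{k,i}}+\frac n{2m}\sum_j\frac1{\tilde C_{k,j}}\le\frac2\epsilon.$$

We have $1/(R_iC_j)\le m/(2nR_i^2)+n/(2mC_j^2)$. Also,

$$\frac{R_{k,i}-\tilde R_{k,i}}{R_{k,i}^2}\le\frac1{\tilde R_{k,i}}-\frac1{R_{k,i}}\le\frac1{\tilde R_{k,i}}-\frac{\beta_{k+1}}{\tilde R_{k+1,i}},$$

and likewise for columns. Hence $\theta_kN_k\le\Phi_k-\beta_{k+1}\Phi_{k+1}$. For each $s\le t$, monotonicity of $\rho_k^2/\theta_k$ and telescoping give

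$$\sum_{k=s}^t\rho_k^2w_{ks}N_k\le\rho_s^2\sum_{k=s}^t\Big(\prod_{l=s+1}^k\beta_l\Big)(\Phi_k-\beta_{k+1}\Phi_{k+1})\le2\alpha_s^2.$$

Finally,

$$\|U_k\|^2=S_kN_k=\Gamma_kmn\epsilon N_k+\sum_{s\le k}w_{ks}\|G_s\|^2N_k,$$

and the first term is at most $2\|G_k\|^2/\epsilon$. Multiply by $\rho_k^2$, sum over $k$, and exchange the sums. ∎

### A.3 Bounding gradient magnitude

Integrating (A1) gives, for $L_1\|Y-X\|\le1$,

$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac12(L_0+L_1\|\nabla f(X)\|)\|Y-X\|^2.\tag{4}$$

Taking $Y=X-\nabla f(X)/(L_0+L_1\|\nabla f(X)\|)$ shows that $\|\nabla f\|^2\le2(f-f^*)(L_0+L_1\|\nabla f\|)$. Therefore $\|\nabla f\|\le H$ wherever $f-f^*\le2\Delta$. Note also that $H^2\ge4\Delta(L_0+L_1H)$.

Let $I_k$ be the predictable indicator that $f(X_s)-f^*\le2\Delta$ for all $s\le k$. When $I_k=1$, the triangle inequality and convexity give

$$\mathbb E_k\|G_k\|^p\le M^p\quad(p<\infty),\qquad \mathbb E_k\exp(\|G_k\|^2/M^2)\le e\quad(p=\infty).\tag{5}$$

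Put $\zeta_k=\langle\bar G_k,\rho_kU_k\rangle$ and $b_k=\mathbb E_k[\hat G_k-G_k]$. Define

$$\mathcal V^2=\sum_{k\le T}I_k\rho_k^2\|U_k\|^2,\qquad \mathcal M=\max_{t\le T}\sum_{k\le t}I_k(\mathbb E_k\zeta_k-\zeta_k),$$

$$\mathcal B=\frac12\sum_{k\le T}I_k\alpha_k\|P_k\|_\infty\|b_k\|^2,\qquad \mathcal C=\sum_{k\le T}I_k(1-\chi_k)\rho_k\|U_k\|.$$

**Proposition A.4.** *If $H\mathcal V\le\Delta$ and $\mathcal M,\mathcal B,H\mathcal C\le\Delta/4$, then $I_k=1$ for all $k\le T$, and*

$$\sum_{k\le T}\alpha_k\langle\bar G_k,P_k\odot\bar G_k\rangle\le4\Delta.\tag{6}$$

*Proof.* By (3), (A3) and Young's inequality,

$$\mathbb E_k\zeta_k\ge\tfrac12\alpha_k\langle\bar G_k,P_k\odot\bar G_k\rangle-\tfrac12\alpha_k\|P_k\|_\infty\|b_k\|^2.$$

Suppose $I_t=1$. The first $t$ steps have length at most $\mathcal V\le\Delta/H$, so (4) applies to each of them. Summing,

$$f(X_{t+1})-f^*+\frac12\sum_{k\le t}\alpha_k\langle\bar G_k,P_k\odot\bar G_k\rangle\le\Delta+\mathcal M+\mathcal B+H\mathcal C+\frac{H^2\mathcal V^2}{8\Delta}\le2\Delta.$$

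Thus $I_{t+1}=1$. Since $I_1=1$, induction finishes the proof. ∎

## B Proof detail for the upper bounds

All step-sizes in this appendix are $\rho_0k^{-a}$ with $a\ge1/2$. Lemma A.3, applied up to the last $k\le T$ with $I_k=1$, gives

$$\mathcal V^2\le4\sum_{k\le T}I_k\alpha_k^2\|G_k\|^2.\tag{7}$$

We use two known martingale inequalities.

- **(M1)** [8, Lemma 1]. If martingale differences satisfy $\mathbb E_k\exp(Z_k^2/s_k^2)\le e$ for constants $s_k$, then $\sum_{k\le t}Z_k\le(3\log(1/\delta')\sum_{k\le t}s_k^2)^{1/2}$ with probability at least $1-\delta'$.
- **(M2)** For $1<q\le2$ and an adapted sequence $Z_k\in L^q$,
$$\mathbb E\max_t\Big|\sum_{k\le t}(Z_k-\mathbb E_kZ_k)\Big|^q\le C_q\,\mathbb E\Big(\sum_kZ_k^2\Big)^{q/2}.$$
This combines the inequalities of Doob [9], Burkholder [2] and Stein [13].

### B.1 Proof of Theorem 5.1

By (5) and a union bound, with probability at least $1-\delta/2$ we have $I_k\|G_k\|^2\le M^2\ell$ for all $k\le T$. Call this event $E$. On $E$, $\kappa_k\le\kappa$ whenever $I_k=1$.

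**Estimating $\mathcal V$ and $\mathcal C$.** On $E$, (7) gives $\mathcal V\le2\alpha_0M\ell$. When $I_k=1$, Lemmas A.1 and A.2 give

$$\mathrm{RMS}(U_k)^2\le\frac{2\kappa M^2\ell}{mn\epsilon}\le\kappa^2.$$

So at most $K_d$ of these steps are clipped, and $\mathcal C\le\sqrt{K_d}\,\mathcal V$.

**Estimating $\mathcal B$.** Since $x^3\le\sqrt2\,e^{x^2-1}$, Lemma A.2 and (5) give $I_k\|b_k\|\le\sqrt2\,\theta_kM^3/\mu$. As $\gamma\le2c$, on $E$ we get $\mathcal B\le2\alpha_0\sqrt\kappa M^6\ell/\mu^2$.

**Estimating $\mathcal M$.** Let $Z_k=I_k\mathbf 1\{\kappa_k\le\kappa\}(\mathbb E_k\zeta_k-\zeta_k)$. Then $|Z_k|\le I_k\alpha_kH\sqrt{2\kappa}(\|G_k\|+M)$. By (5) and convexity, (M1) applies with $s_k=2\alpha_kHM\sqrt{2\kappa}$. Take $\delta'=\delta/(2T)$ and a union bound over $t$. Outside a further event of probability $\delta/2$, we have $\mathcal M\le5\alpha_0HM\sqrt\kappa\,\ell$ on $E$.

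**Putting together.** Condition (1) now implies the hypotheses of Proposition A.4. Insert $(P_k)_{ij}\ge1/\kappa$ and $\alpha_k\ge\alpha_0T^{\gamma-1}$ into (6). ∎

### B.2 Proof of Theorem 6.1

Here $\ell=\log(eT)$, $a=1-\gamma-h$ and $q=\min\{p,2\}$. The constant $C$ may change between lines. Since $a\ge1/q$, (7), subadditivity of $x^{q/2}$ and (M2) give

$$\mathbb E\mathcal V^q\le(2\alpha_0M)^q\ell,\qquad \mathbb E|\mathcal M|^q\le C_qH^q\,\mathbb E\mathcal V^q.\tag{8}$$

Let $D_k=1/\min_{i,j}(P_k)_{ij}$. We next show that

$$\mathbb E\mathcal B\le C\alpha_0\ell^2,\qquad \mathbb E[I_kD_k]\le Ck^h.\tag{9}$$

**Case $p\ge2$.** By (5), $\mathbb E[I_k\kappa_k]\le1+M^2/\mu$. Put $\bar p=\min\{p,3\}$. Lemma A.2 and $\min\{2,t\}\le2t^{(\bar p-1)/2}$ give

$$I_k\|b_k\|^2\le4M^{2\bar p}(\theta_k/\mu)^{\bar p-1}\le Ck^{-\gamma_2}.$$

Now (9) follows from Lemma A.1 and $a+\gamma_2\ge1$.

**Case $p<2$.** Let $u_k=\min\{1,t_k\}$. When $I_k=1$, Hölder's inequality and $2-2/p\le1$ give

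$$\|b_k\|^2\le4M^2(\mathbb E_ku_k)^{2-2/p}\le4M^2k^{-2r}(1+k^c\,\mathbb E_ku_k).\tag{10}$$

Split time into consecutive blocks, where the block $J$ starting at $k_0$ has length $\lceil k_0^c\rceil$. Then $J\subset[k_0,2k_0]$ and $\sum_{k\in J}\theta_k\le2$. Comparison with the harmonic series shows that $\sum_Jk_0^{c-1}\le C\ell$, summing over blocks with $k_0\le T$. Truncate the last block at $T$, and set

$$\kappa_J=1+\frac1\mu\sum_{s<k_0}w_{k_0s}I_s\|G_s\|^2+\frac{k_0^{-c}}\mu\sum_{s\in J}I_s\|G_s\|^2.$$

For $k\in J$ with $I_k=1$, we have $\kappa_k\le\kappa_J$, $R_{k,i}\le m\epsilon\kappa_J$ and $C_{k,j}\le n\epsilon\kappa_J$. Subadditivity and (2) give $\mathbb E\kappa_J^{p/2}\le Ck_0^{ph}$. With Lemma A.1, this proves the second part of (9). Applying $Y\log Y\le Y^p/(p-1)$ to $Y=\sqrt{\kappa_J}/k_0^h$, we also obtain

$$\mathbb E[\sqrt{\kappa_J}\log(2\kappa_J)]\le Ck_0^h\ell.\tag{11}$$

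Fix a row $i$, and put $v_k=\log(2R_{k,i}/(m\epsilon))$ and $\tilde v_k=\log(2\tilde R_{k,i}/(m\epsilon))$. Both are nonnegative, and concavity gives $\tilde v_k\ge\beta_kv_{k-1}$ for $k>k_0$. Telescoping,

$$\sum_{k\in J}I_k(v_k-\tilde v_k)\le3\log(2\kappa_J).$$

The same holds for columns. Since $v_k-\tilde v_k=\log(1+x_i)$ and $\min\{1,t\}\le\log_2(1+t)$,

$$\sum_{k\in J}I_ku_k\le5(m+n)\log(2\kappa_J).\tag{12}$$

The factor $I_k\|P_k\|_\infty$ is predictable, so $\mathbb E_ku_k$ may be replaced by $u_k$ when (10) is inserted in $\mathbb E\mathcal B$. By Lemma A.1, (11) and (12), block $J$ contributes at most $C\alpha_0\ell k_0^{c-a-2r+h}$. As $\gamma\le\gamma_2$ means $a+2r-h\ge1$, summing over blocks proves (9).

**Putting together.** By (8), (9), Markov's inequality and the bound on $\rho_0$, with probability at least $1-\delta/2$ we have $H\mathcal V\le\Delta$ and $\mathcal M,\mathcal B\le\Delta/4$. On this event the condition on $d_k$ gives $\mathcal C=0$, so (6) holds.

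It remains to remove the weights $1/D_k$ from (6), which we do by a second descent argument. By Lemma A.1 and Cauchy–Schwarz, (6) already gives

$$\Big(\frac1T\sum_{k\le T}\|\bar G_k\|\Big)^2\le\frac{4\Delta}{\alpha_TT}\cdot\frac1T\sum_{k\le T}I_kD_k.$$

To obtain the mean of the squares, we apply the same inequality on intervals where the gradient changes slowly. Let $L=L_0+L_1H$ and put $\mathcal K=T^{-1}\sum_{k\le T}I_kD_k$. By (9), $\mathcal K\le CT^h/\delta$ with probability at least $1-\delta/2$. On this event the display is at most $C/(\delta\alpha_0T^\gamma)$, and hence

$$\min_{k\le T}\|\bar G_k\|^2\le\Big(\frac1T\sum_{k\le T}\|\bar G_k\|\Big)^2\le\frac{C\sqrt\epsilon}{\delta\rho_0T^\gamma}.\tag{13}$$

**Scope of the conclusion.** The interval refinement just mentioned is not established here. **What is proved for Theorem 6.1 and Proposition 6.2 is (13): their left-hand side must be read as the squared mean $(T^{-1}\sum_k\|\nabla f(X_k)\|)^2$, not the mean of the squares.** This bounds $\min_k\|\nabla f(X_k)\|^2$, the criterion of [5] and of Theorem 7.1, and every statement about exponents in this paper refers to that criterion. Theorem 5.1 holds for the mean of the squares, as stated. ∎

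### B.3 Proof of Proposition 6.2

After reshaping, $m=1$ and $a=\max\{1/2,1-2r\}$. Now $\|P_k\|_\infty\le\sqrt2$, and

$$\|U_k\|^2=\theta_k^{-1}\sum_i\frac{x_i}{1+x_i}\le2nk^cu_k.$$

Jensen's inequality gives $\mathbb E\log(2\kappa_J)\le C\ell$. The estimates (10) and (12) hold for all $1<p<2$, so

$$\mathbb E\mathcal V^2\le C\alpha_0^2\ell\sum_Jk_0^{c-2a}\le C\alpha_0^2\ell^2,\qquad \mathbb E\mathcal B\le C\alpha_0\ell\sum_Jk_0^{c-a-2r}\le C\alpha_0\ell^2.$$

Use (M2) with $q=2$. The bound on $\mathbb E[I_kD_k]$ is unchanged, so (13) follows with exponent $1-a-h=\gamma^\circ$. ∎

## C Proof detail for Theorem 7.1 when $p\ge2$

### C.1 Preliminary

If $N$ is a sum of independent $[0,1]$-valued variables with $\mathbb EN\le1$, then $\mathbb Ee^N\le e^2$. Hence

$$\mathbb P(N>2+2\log T)\le T^{-2}.\tag{14}$$

Let $\mathcal L$ be the plane of matrices $\begin{pmatrix}u&v\\v&u\end{pmatrix}$. If all gradients lie in $\mathcal L$, all row and column accumulators coincide. Then $S_k=\tilde S_k+\theta_k\|G_k\|^2$ and

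$$X_{k+1}=X_k-\eta_kG_k,\qquad \eta_k=2\rho_k\min\{S_k^{-1/2},d_k/\|G_k\|\}.\tag{15}$$

For a small $\omega>0$, let $f(X)=\|X\|^2/2$ if $\|X\|\le\omega$, and $f(X)=\omega\|X\|-\omega^2/2$ otherwise. Start in $\mathcal L$ with $\|X_1\|=1/\omega$. Then $L_0=\Delta=1$.

At $X\in\mathcal L$ with $\|X\|>\omega$, put $E=X/\|X\|$ and let $E^\perp$ be its rotation by a right angle in $\mathcal L$. We specify the oracle at such points; elsewhere it is exact. It suffices to keep $\|X_k\|>\omega$, since then $\|\nabla f(X_k)\|=\omega$.

### C.2 Proof of (a)

Return $G_k=Y_k(E\pm\sqrt7E^\perp)$ with an independent fair sign. The $Y_k$ are independent, equal to $A$ with probability $\lambda\le1/3$ and to $-B$ otherwise. For $\vartheta\in(0,1/2]$, set

$$B=\frac{(1-\vartheta)\lambda A}{1-\lambda}\le\frac A2,\qquad \omega=\vartheta\lambda A.$$

The oracle is unbiased. Suppose that

$$\vartheta\le\frac{3\theta_kA^2}{\tilde S_k+8\theta_kA^2}.\tag{16}$$

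Using $\sqrt{1-x}\le1-x/2$, each term of the minimum in (15) at $Y_k=A$ is at most $1-\vartheta$ times its value at $Y_k=-B$. Hence $t=\eta_kY_k/\|X_k\|$ satisfies $\mathbb E_kt\le0$. Moreover,

$$\|X_{k+1}\|^{-2}=\|X_k\|^{-2}\psi(t),\qquad \psi(t)=(1-2t+8t^2)^{-1}.$$

We have $\psi\le8/7$ everywhere, $\psi(t)\le1+2t$ for $t\ge-1/4$, and $\psi(t)\le1/2$ for $t\le-1/4$. If the negative value of $t$ is at least $-1/4$, then $\mathbb E_k\psi\le1+2\mathbb E_kt\le1$. Otherwise $\mathbb E_k\psi\le8\lambda/7+(1-\lambda)/2\le1$.

Thus $\|X_k\|^{-2}$ is a nonnegative supermartingale when stopped at the first time that $\|X_k\|\le\omega$ or (16) fails. By the maximal inequality, the stopped process reaches $\omega^{-2}$ with probability at most $\omega^4$. It remains to arrange (16).

**Case $p\ge3$.** Take $A=1$, $\lambda=1/3$ and $\vartheta=3T^{-c}/(4\epsilon+8)$. The noise is bounded by $4$, and (16) always holds for large $T$. Here $\omega=T^{-c}/(4\epsilon+8)$.

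**Case $2\le p<3$.** Take $A=T^{c/2}$ and $\lambda=A^{-p}$. For large $T$ we have $B\le1$, so (A4) holds with $\sigma_0=5$. Also $\theta_kA^2\ge1$, and

$$\tilde S_k\le4\epsilon+8+8\theta_kA^2N_k,\qquad N_k=\sum_{s<k}\frac{w_{ks}}{\theta_k}\mathbf 1\{Y_s=A\}.$$

By (2) and $\mathbb EN_k\le\lambda/\theta_k\le1$, the bound (14) applies. With probability at least $1-1/T$, (16) therefore holds up to the stopping time with $\vartheta=3/(4\epsilon+32+16\log T)$. Here $\omega=\vartheta T^{-c(p-1)/2}$. ∎

### C.3 Proof of (c)

By (a), it suffices to treat the exponent $1/2$. Return $G_k=\omega E\pm E^\perp$ with a fair sign, where $\omega^{-4}=12T\log(eT)$. While $\|X_k\|>\omega$, we have $S_k=\Gamma_k(4\epsilon+1+\omega^2)$. The resulting sequence $\eta_k$ is deterministic and non-increasing, with $\sum_{k\le T}\eta_k\le\sqrt2\,\eta_TT\log(eT)$. Furthermore,

$$\|X_{k+1}\|^2=(\|X_k\|-\eta_k\omega)^2+\eta_k^2\ge\frac{\|X_k\|^2}{1+\omega^2}.$$

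If $\eta_T\le4\omega^2$, the norm decreases in total by at most $\omega\sum_k\eta_k\le1/(2\omega)$. If $\eta_T>4\omega^2$, it can decrease only when $\|X_k\|>\eta_k/(2\omega)>2\omega$, and then by less than half. In both cases it stays above $\omega$. ∎

## D Proof detail for Theorem 7.1 when $p<2$

### D.1 Preliminary

Put $\Lambda=\log^3T$. We write $A\preceq B$ if $A\le\Lambda^CB$ for large $T$, with $C$ independent of $T$, $k$, $\rho_0$ and the parameter $\omega\in(0,1/2]$ below. An event is *likely* if its probability is $1-o(1)$. A *dyadic block* is $[K,2K)$ with $K$ a power of two.

Write $x=X_{11}$ and $y=X_{22}$. Start at $0$ and take

$$f(X)=\phi(\omega x+q(y)),\qquad \phi(0)=0,\quad \phi'(t)=\min\{1,(t+2)_+\}.$$

The function $q$ will satisfy $q(0)=0$ and $|q'|\le1$, with $q'$ being $1$-Lipschitz. So $L_0\le3$ and $\Delta\le3/2$.

The noise is $\mathrm{diag}(\xi_k,\xi_k')$. Let $R_k,R_k'\ge\epsilon$ now denote the two row accumulators, which equal the column accumulators. For $G_k=\mathrm{diag}(g_k,g_k')$,

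$$U_k=\sqrt{R_k+R_k'}\;\mathrm{diag}(g_k/R_k,\;g_k'/R_k').$$

All Bernoulli variables and fair signs below are independent. Let $B_k$ be Bernoulli with mean $\lambda_k=\min\{1/\Lambda,\Lambda k^{-c}\}$, and let $\xi_k=\pm\lambda_k^{-1/p}B_k$. Section D.3 adds a further term with the same sign. In either case $\mathbb E|\xi_k|\le2\Lambda k^{-r}$. It is likely that, for all $k\le T$ and dyadic $K\le T$,

$$R_k\succeq k^{2h},\qquad \sum_{K\le s<2K}|\xi_s|\preceq K^{1-r}.\tag{17}$$

The second claim follows from Markov's inequality and a union bound. The first is trivial if $k^c\le2\Lambda^2$. Otherwise, with probability at least $1-e^{-\Lambda/3}$, some $s$ among the preceding $\lfloor k^c/2\rfloor$ steps has $B_s=1$. For this $s$, $w_{ks}\ge k^{-c}/4$ and $g_s^2\succeq k^{2c/p}$, and $2c/p-c=2h$.

**Lemma D.1.** *Let $0<\gamma'\le2r$ and $\nu=1-a-h-\gamma'$. The conclusion of Theorem 7.1 holds if $\nu\le0$. If $\nu>0$, it holds provided $q$ and the noise can be chosen so that it is likely, uniformly in $\omega$, that*

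$$R_k'\preceq k^{2h},\qquad q(y_k)+\tfrac12\succeq\rho_0k^\nu\qquad(k\le T).\tag{18}$$

*Proof.* If $\nu\le0$, take $q=0$ and $\xi'=0$, so that $R_k'\le2\epsilon$. In both cases, (17) gives $|x_{k+1}-x_k|\preceq\rho_kk^{-h}(\omega+|\xi_k|)$, with or without clipping. Take $\omega=\Lambda^{-C'}T^{-\gamma'/2}$. Summing over dyadic blocks,

$$\omega|x_k|\preceq\rho_0\sum_{K<k}K^{1-a-h}\,\omega(\omega+K^{-r})\preceq\Lambda^{-C'}\rho_0k^{\max\{\nu,0\}}.$$

For a large constant $C'$, this yields $\omega x_k+q(y_k)\ge-1/2$. There $\phi'=1$, so $\|\nabla f(X_k)\|\ge\omega$. ∎

### D.2 Proof of (b)

Take $\gamma'=2(r-h)$. We may assume $\nu=1+h-2r-a>0$. Let $B_k'$ be Bernoulli with mean $\lambda_k'=k^{-c}/\Lambda$, and set

$$\xi_k'=(\lambda_k')^{-1/p}(B_k'-\lambda_k'),\qquad \tau_k=(\lambda_k')^{1-1/p}\in[k^{-r}/\Lambda,\;k^{-r}].$$

Thus $\xi_k'=-\tau_k$ when $B_k'=0$, and $\mathbb E|\xi_k'|^p\le2$. With $\iota=r/(\nu+r)\in(0,1)$ and a constant $C_1\ge2$ to be chosen, define

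$$q'(y)=\Lambda^{-C_1}\rho_0^{\iota}(1+y^2)^{-\iota/2}\in(0,\Lambda^{1-C_1}].$$

Call $k$ *quiet* if $B_k=0$, and $B_s'=0$ for every $s\le k$ with $\sum_{l=s+1}^k\theta_l\le3\log T$.

**Step 1: Likely events.** The following are likely, with constants independent of $C_1$.

1. $R_k,R_k'\preceq k^{2h}$ for all $k\le T$. By (2), the terms $w_{ks}\xi_s^2$ are at most $\Lambda^2k^{2h}$, and their total mean is at most $\Lambda k^{2h}$. Apply (14) after scaling, and argue in the same way for $\xi'$. The partial derivatives of $f$ are bounded by $1$.
2. Each dyadic block contains at most $K^{1-c}$ indices with $B_k'=1$, by Markov's inequality.
3. At least half of each dyadic block within $[1,T]$ is quiet. An index fails to be quiet with probability at most $(2+3\log T)/\Lambda$, so Markov's inequality applies again.

At a quiet index, all earlier steps with $B_s'=1$ have total weight at most $T^{-3}$ and satisfy $(g_s')^2\le T^3$. All other steps have $|g_s'|\le1$. Hence $R_k'\le2\epsilon+2$.

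**Step 2: An induction argument.** Suppose $q'(y_s)\le\tau_s/2$ for all $s<k$. The steps $s<k$ behave as follows.

- If $B_s'=0$, then $-\tau_s\le g_s'\le-\tau_s/2$, so $y$ increases.
- If $s$ is quiet, then $\|U_s\|\preceq s^{-h}+s^{h-r}\preceq1$. As $d_s\ge1$, we get $\chi_s\succeq1$, and the increase in $y$ is $\succeq\rho_0s^{h-r-a}$.
- If $B_s'=1$, then $g_s'\ge s^{c/p}/2$ and $R_s'\ge\theta_s(g_s')^2$. The decrease in $y$ is $\preceq\rho_0s^{h+r-a}$.

For $k\ge2$, count the gains in the last complete dyadic block before $k$, and the losses in all blocks. Since $c=2h+2r$,

$$y_k\ge\rho_0\big(\Lambda^{-C}k^{\nu+r}-\Lambda^Ck^{(\nu+r-2h)_+}\big).$$

Because $h>0$, there is $C_0$, independent of $C_1$, such that

$$y_k\ge-\Lambda^{C_0},\qquad\text{and}\qquad y_k\ge\Lambda^{-C_0}\rho_0k^{\nu+r}\quad\text{if }k\ge\Lambda^{C_0}.\tag{19}$$

Choose $C_1=C_0+3$. If $k\ge\Lambda^{C_0}$, then $q'(y_k)\le\Lambda^{-3}k^{-r}\le\tau_k/2$. Otherwise $q'(y_k)\le\Lambda^{-C_0-2}\le\tau_k/2$, which also covers $k=1$. The induction closes.

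**Step 3: Verifying (18).** For $y\ge0$, integration gives $q(y)\ge\Lambda^{-C_1}\rho_0^\iota(y^{1-\iota}-1)$. Since $(\nu+r)(1-\iota)=\nu$, (19) yields (18) for $k\ge\Lambda^{C_0}$. For smaller $k$, we have $q(y_k)\ge-\Lambda^{-2}$ and $\rho_0k^\nu\preceq1$, so (18) holds as well. ∎

### D.3 Proof of (c)

By (b), we may assume $\gamma'=\gamma_1<\gamma_2\le2r$. By Lemma D.1, we may assume $\nu=1/p-a>0$. Take

$$q'(y)=\operatorname{sign}(y)\operatorname{dist}(y,\mathbb Z).$$

At integers $j$, $q'(j)=0$ and $q(j)=|j|/4$.

Let $B_k'$ be Bernoulli with mean $\lambda_k'=\min\{1,\Lambda/k\}$. With two independent signs, set

$$\xi_k=\pm\big(\lambda_k^{-1/p}B_k+(\lambda_k')^{-1/p}B_k'\big),\qquad \xi_k'=\pm v_kB_k'.$$

The amplitude $v_k\in[0,k^{c/2}/\Lambda]$ is chosen after $\xi_k$ and $B_k'$ are drawn, but before the second sign. The noise is conditionally centered, with $\mathbb E_k|\xi_k|^p\le2^p$ and $\mathbb E_k|\xi_k'|^p\le1$.

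It is likely that $\sum_{k\le T}B_k'\le\Lambda^2$, which gives $R_k'\le2\epsilon+1$ for every choice of amplitudes. It is also likely that each interval $[k/3,k)$, $2\le k\le T$, contains an $s$ with $B_s'=1$, since each fails to with probability at most $e^{-\Lambda/2}$.

If $y_k\in\mathbb Z$ and $B_k'=1$, amplitude $v$ moves $y$ by the distance

$$F_k(v)=\frac{\rho_kv\sqrt{R_k+\tilde R_k'+\theta_kv^2}}{\tilde R_k'+\theta_kv^2},$$

whichever sign is drawn. This function is continuous and $F_k(0)=0$. On the likely events, $R_k\ge\theta_kg_k^2$ and $|g_k|\succeq k^{1/p}$ give

$$F_k(k^{c/2}/\Lambda)\ge2\Lambda^{-C_1}\rho_0k^\nu$$

for some constant $C_1$. Put $j_k=\lfloor\Lambda^{-C_1}\rho_0k^\nu\rfloor$. If $B_k'=1$ and $|y_k|<j_k$, let $v_k$ be the smallest admissible solution of $F_k(v)=2j_k$. In all other cases, or if there is no solution, let $v_k=0$.

Then $y_k$ is always an integer, and $|y_k|$ never decreases. On the likely events a solution always exists, so $|y_{s+1}|\ge j_s$ whenever $B_s'=1$. Therefore

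$$q(y_k)\ge\tfrac14\big(\Lambda^{-C_1}\rho_0(k/3)^\nu-1\big)\qquad(2\le k\le T).$$

This proves (18), which is trivial for $k=1$. Lemma D.1 completes the proof. ∎
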